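# Stitching Is Necessary: Tight Bounds on Guided Diffusion for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) with a diffusion model fits the behavior trajectories and then steers the sampler toward the target policy, in the hope of avoiding the exponential cost of importance sampling. We determine when this hope is justified. Let $\kappa$ bound the ratio of the two policies, and let $w$ be the largest gap between the times at which the model can be conditioned on a state. We prove that estimating the policy value to error $\delta$ takes $\kappa^w/\delta^2$ score evaluations in the worst case, up to polynomial factors. The lower bound applies to every inference-time algorithm. It holds even if (1) the scores are accurate everywhere to any prescribed number of bits, (2) the target state distribution is at most twice the behavior state distribution, and (3) unconditional and action-conditioned models of all sub-trajectories are available. Thus full-trajectory guidance is no better than importance sampling in the worst case, while state-conditioned stitching removes the exponential dependence on the horizon. Under the quadratic residuosity assumption, full-trajectory guidance stays intractable even with access to the source code of the model.

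## 1 Introduction

| Available to the evaluator | Worst-case number of queries |
|---|---|
| **A:** Behavior trajectories | $\kappa^T/\delta^2$ |
| **B:** A, and a full-trajectory diffusion model with any guidance | $\kappa^T/\delta^2$ |
| **C:** B, and unconditional or action-conditioned models of every sub-trajectory | $\kappa^T/\delta^2$ |
| **D:** C, and conditioning on the state every $w$ steps | $\kappa^w/\delta^2$ |

*Table 1: The cost of estimating a policy value to error $\delta$ over horizon $T$, up to polynomial factors. Row A is the familiar cost of importance sampling. Rows B–D follow from Theorem 3.4.*

Importance sampling evaluates a target policy from behavior data without any model [19], but its variance can be exponential in the horizon [13, 14]. Trajectory diffusion [10] seems to offer a way around this. One trains a generative model on behavior data and guides its denoising process with the target policy [9, 20]. Samples are moved rather than reweighted, so no importance weight appears.

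Goli et al. [7] found that guiding full trajectories works poorly for OPE. Their method, STITCH-OPE, guides short windows, each conditioned on the last state of the previous one. They give an error bound that grows with $\kappa^w$ for windows of length $w$, and from it they argue for an exponential advantage over full-trajectory diffusion. This argument compares two upper bounds. It also assumes that guidance samples exactly from the reweighted model, whatever that may cost. It leaves open whether a better guidance method would make stitching unnecessary, and whether the benefit comes from short windows or from state conditioning.

Known hardness results for steering diffusion models [2, 8, 17] do not settle these questions, because OPE has much more structure than general steering. The data form a Markov chain. The tilt is a product of local likelihood ratios with a known normalizing constant. Under coverage it barely changes any state marginal, and only one number has to be estimated. We show that none of this helps unless the model can be conditioned on states.

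- **A Tight Characterization.** The exponent of the query complexity is the spacing of the conditioning times (Theorem 3.4). The upper bound is elementary, and the lower bound is our main contribution. It covers gradient guidance, particle methods, Langevin correctors, search, and score composition across unconditional windows.
- **Hardness Without Model Error.** The lower bound holds for scores that are accurate at every input and every noise level, including inputs far from the data. On the same problems, a one-step conditional model of inverse-polynomial accuracy suffices (Corollary 3.5).
- **Hardness With Source Code.** Differentiating through the model or fine-tuning it cannot give a general polynomial-time method, unless quadratic residuosity is easy (Theorem 3.6).

## 2 Preliminaries

**Markov Decision Processes.** A trajectory is $\tau=(s_0,a_0,\dots,s_T)$. States and actions lie in known countable sets $\mathcal S$ and $\mathcal A$ of vectors of dimension at most $d$. The initial state is fixed and known. The transition kernels are unknown and may depend on time. The rewards are known functions of time and state, and their sum $R(\tau)$ lies in $[0,1]$.

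**Off-Policy Evaluation.** The behavior policy $\beta$ and the target policy $\pi$ are Markov and fully known. We write $p_\beta,p_\pi$ for their trajectory laws and $d_t^\beta,d_t^\pi$ for the laws of $s_t$. An algorithm *evaluates $\pi$ to error $\delta$* if its output is within $\delta$ of $J(\pi)=\mathbb E_{p_\pi}R(\tau)$ with probability at least $2/3$.

**Denoising Diffusion Models.** A diffusion model for $X$ supplies the denoiser $\mathbb E[X\mid X+\sigma\xi=y]$, where $\xi$ is standard Gaussian. Subtracting $y$ and dividing by $\sigma^2$ gives the score.

Fix a set $\mathcal B\subseteq\{0,\dots,T-1\}$ of *stitch times* that contains $0$. Its *stride* $w$ is the largest gap between consecutive elements of $\mathcal B\cup\{T\}$. Also fix $\Gamma\ge1$. A *query* specifies:

1. any set of the variables $s_t$ and $a_t$, stacked into a vector $X$;
2. conditioning values for any of the actions and for any of the states at stitch times;
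3. a noise variance for each variable in $X$, the largest being at most $\Gamma$ times the smallest, $\sigma^2$;
4. an arbitrary value $y$ for the noisy vector.

The true answer is the conditional mean of $X$ under $p_\beta$. A model is *$b$-accurate* if it answers **every** query with Euclidean error at most $2^{-b}\min(1,\sigma^2)$, so that both denoiser and score are correct to $b$ bits. Conditions of probability zero may be answered arbitrarily. A request for a fresh behavior trajectory also counts as one query.

**Guided Diffusion.** We allow any randomized adaptive algorithm, with unlimited computation between queries. Full-trajectory methods have $\mathcal B=\{0\}$ and $w=T$. The sampler of [7] uses $\mathcal B=\{0,w,2w,\dots\}$.

## 3 Proposed Methodology

### 3.1 Sub-Trajectory Stitching with Rejection

The upper bound replaces gradient guidance by rejection sampling. Let $N=\lceil\kappa^w\ln(4T/\delta)\rceil$, where $\kappa$ bounds $\pi/\beta$. At each stitch time, draw behavior windows that start at the current state and end at the next stitch time (or at $T$). Accept a window with probability

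$$\kappa^{-w}\prod_{t\text{ in the window}}\frac{\pi(a_t\mid s_t)}{\beta(a_t\mid s_t)},$$

where $0/0=0$. Append the first accepted window, or the last one drawn if $N$ trials fail. The estimate is the average return of $\lceil3/\delta^2\rceil$ independent rollouts.

### 3.2 A Hard Decision Process

Fix integers $\kappa\ge2$, $n\ge1$ and $m\ge0$, and put $k=m+n$. The action set is $\mathbb Z_\kappa=\{0,\dots,\kappa-1\}$. The hidden parameters are:

- two bijections $f,f':\mathbb Z_\kappa^m\times\mathbb Z_\kappa^n\to\mathbb Z_\kappa^k$;
- for each pair $i,i'\in\mathbb Z_\kappa^m$, a shift $\phi_{ii'}\in\mathbb Z_\kappa^n$ and two functions $g_{ii'},g'_{ii'}:\mathbb Z_\kappa^n\to\{0,1\}$.

The process is nontrivial at $n+2$ consecutive times. We call the states at these times $x_0,\dots,x_{n+1}$, and from now on $a_j$ is the action taken at $x_j$. All other states are zero.

The environment draws independent uniform *names* $I,I'\in\mathbb Z_\kappa^m$, *digits* $U\in\mathbb Z_\kappa^n$ and *pads* $K_0,\dots,K_n\in\mathbb Z_\kappa$. Put

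$$e_j=a_j-K_j\quad(0\le j\le n),\qquad V_j=U_j+e_j\quad(1\le j\le n).$$

On leaving $x_0$ it draws a bit $c$. If $e_0=0$, then $c=g_{II'}(U)$. Otherwise $c=g_{II'}(U)$ with probability $\frac{\kappa-2}{2(\kappa-1)}$. The states carry the following *labels*, arranged in three levels.

| State | Level 1 (keys) | Level 2 | Level 3 |
|---|---|---|---|
| $x_0$ | $Z=f(I,U)$ | $I,I'$ | $U_1,\dots,U_n,\ K_0$ |
| $x_j$, $1\le j\le n$ | none | $I,I'$ | $V_1,\dots,V_{j-1},U_j,\dots,U_n,\ c,\ K_j$ |
| $x_{n+1}$ | $Z'=f'(I',V+\phi_{II'})$ | $I,I'$ | $V_1,\dots,V_n,\ c,\ c'=g'_{II'}(V)$ |

The only reward is $\mathbf 1\{c=c'\}$, collected at $x_{n+1}$. The behavior policy is uniform. The target policy plays the current pad, or $0$ if there is none.

Under the target policy $V=U$, so $J(\pi)$ measures how often $g$ and $g'$ agree at the same point. A pair of keys $(Z,Z')$ determines $U$ and $V$, but only a $\kappa^{-n}$ fraction of the pairs have $U=V$. We will arrange that a denoiser can do nothing more than look up a few pairs of keys.

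### 3.3 Hiding Labels from the Denoiser

Each label is stored in a *register*. For a label $z\in\mathbb Z_\kappa^q$, let

$$G=\mathrm{Id}_q-\tfrac1{4q}\mathbf 1\mathbf 1^\top .$$

The register at scale $h$ is the random vector $hGv$, where $v\in z+\kappa\mathbb Z^q$ is drawn with probability proportional to $\exp(-\|hGv\|^2/2)$. The label can be read from this vector.

A key is one register of dimension $k$, and a name is one register of dimension $m$ (omitted if $m=0$). Each level-3 symbol is a register of dimension $1$. A register is drawn independently when its label first appears, and is copied unchanged while that label stays in the state. Unused slots are zero, so $d=k+2m+n+3$. Level $\ell$ has scale $h=M^{-\ell}$, where

$$H=\kappa^2k(3n+7)(n+2)\Gamma,\qquad M=\lceil c_0H(H+b)\rceil, \tag{1}$$

and $c_0$ is a sufficiently large absolute constant.

Hiding information in the phase of a discretized Gaussian is an idea of Gupta et al. [8]. Here the matrix $G$ and the three levels do additional work. With $G=\mathrm{Id}$, one query at the center of a lattice cube would involve $2^q$ labels at once. Our choice permits only $q+1$ near-ties, wherever the query is placed. The middle level prevents a model of a partial trajectory, which may contain only one key, from searching over all names.

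### 3.4 Theoretical Analysis

The first assumption is the ratio bound of [7]. The second is the usual coverage condition. The third fixes the numerical scale of the problem.

**Assumption 3.1.** $\pi(a\mid s)\le\kappa\,\beta(a\mid s)$ for all $s$ and $a$.

**Assumption 3.2.** $d_t^\pi\le C\,d_t^\beta$ for all $t$.

**Assumption 3.3.** For some $L\ge1$, distinct states are at least $1/L$ apart, so are distinct actions, and $\mathbb E_{p_\beta}\|\tau\|^2\le L^2$.

The following is our main result. All proofs are in Appendix A.

**Theorem 3.4.** *Let $\mathcal B$ have stride $w$, and let $0<\delta\le1/8$.*

*(i) Under Assumptions 3.1–3.3, stitching with rejection evaluates $\pi$ to error $\delta$ with*

$$\frac{\kappa^w}{\delta^2}\cdot\mathrm{poly}\big(T,d,\log(\kappa CL/\delta)\big)$$

*queries to any $b$-accurate model, provided $b$ exceeds a polynomial in the same quantities.*

*(ii) Let $w\ge4$, let $\kappa\ge2$ be an integer, and let $b,\Gamma\ge1$. There is a family of MDPs, each with a $b$-accurate model, on which every algorithm that evaluates $\pi$ to error $\delta$ needs at least*

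$$\frac{\kappa^{w-3}}{2048\,d^2\,\delta^2}$$

*queries. The MDPs share their state and action sets, rewards and policies. They satisfy Assumptions 3.1–3.3 with $C=2$, $d=O(w+\log(1/\delta))$ and $L=\mathrm{poly}(T,\kappa,\Gamma,b,\log(1/\delta))$.*

**Corollary 3.5.** *For $\kappa=C=2$ and every $b$, there are MDPs of dimension $O(T)$ on which evaluation to error $1/8$ needs $\Omega(2^T/T^2)$ queries to a $b$-accurate model of stride $T$. On the same MDPs it needs only $O(T\log T)$ samples from a state-conditioned one-step model, whose average total variation error may be of order $1/(T\log T)$.*

A Blum integer is a product of two distinct primes congruent to $3$ modulo $4$. The *quadratic residuosity problem* asks whether a given number of Jacobi symbol $1$ is a square modulo a given Blum integer.

**Theorem 3.6.** *Suppose an algorithm receives the source code of a polynomial-time $b$-accurate model of stride $T$, runs in time polynomial in $T$, $b$ and the length of the code, and evaluates $\pi$ to error $1/20$ whenever $\kappa=C=2$, $d=O(T)$ and $L=\mathrm{poly}(T,b)$. Then quadratic residuosity can be decided in randomized polynomial time.*

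**Remarks.** Importance sampling needs $O(\kappa^T/\delta^2)$ behavior trajectories. By part (ii), **no guidance of a full-trajectory model improves on this by more than a polynomial factor in the worst case.** Short windows alone do not help either, since the lower bound already grants them. For fixed $\kappa$ and $\delta$, the worst-case cost is polynomial in $T$ exactly when $w=O(\log T)$. A model that accepts any conditioning state has stride $1$, however long its windows are.

In the hard family $J(\beta)=1/2$, and the proof shows that even the sign of $J(\pi)-J(\beta)$ is hard to find. The bound therefore also applies to ranking two policies. Up to a constant factor, the bound for $\delta=1/8$ also applies to generating one trajectory within total variation $1/16$ of $p_\pi$, since a constant number of these would evaluate $\pi$.

The lower bound does not rely on adversarial rounding. Suppose each answer is the exact denoiser plus fresh $\mathcal N(0,\epsilon^2\mathrm{Id})$ noise. Replacing the exact denoiser by our model changes the law of $Q$ answers by at most $Q2^{-b}/\epsilon$ in total variation. For $b\ge\log_2(100Q/\epsilon)$ this is within the slack of the proof.

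## 4 Limitations

Our bounds are worst-case, and the hard instances are artificial. They rule out a general guarantee for guidance, but say nothing about its performance on a particular benchmark. Smooth dynamics or special state representations may make the problem easier.

The resolution of the instance depends polynomially on $b$ and $\Gamma$. We therefore do not treat infinite-precision arithmetic. Nor do we treat unbounded ratios between noise levels, which can imitate state conditioning, as in Diffusion Forcing [3]. Our queries concern whole states and actions, so models of learned features and return-conditioned models are not covered. Theorem 3.6 gives conditional superpolynomial hardness rather than the sharp exponent.

## 5 Conclusion

We determined the worst-case cost of off-policy evaluation from a behavior diffusion model, up to polynomial factors. It is the cost of importance sampling over the longest stretch of time in which the model cannot be restarted from a state. This establishes, in terms of computation, the exponential advantage of stitching anticipated in [7], and it identifies state conditioning as the source of that advantage. Future work could look for natural conditions on the dynamics under which guidance does better than rejection.

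## A Theoretical Analysis

### A.1 Definitions and Basic Properties

Consider a query that contains at least one of $x_0,\dots,x_{n+1}$. Its *left free label* is $Z$ if it contains $x_0$, and $I$ otherwise. Its *right free label* is $Z'$ if it contains $x_{n+1}$, and $I'$ otherwise.

**Definition A.1 (Lookup).** A lookup takes a left argument (a key $z$ or a name $i$) and a right argument (a key $z'$ or a name $i'$). It first decodes any keys, as $(i,u)=f^{-1}(z)$ and $(i',\tilde v)=f'^{-1}(z')$.

- If the left argument is a key, it returns $i$, $u$ and $g_{ii'}(u)$.
- If the right argument is a key, it returns $i'$, $\tilde v$, $\phi_{ii'}$ and $g'_{ii'}(\tilde v-\phi_{ii'})$.

**Lemma A.2 (Structure of the Process).** *The process of Sections 3.2–3.3 is an MDP with the following properties.*

*(a) Assumptions 3.1 and 3.2 hold with $C=2$. Moreover, $J(\beta)=1/2$ and $J(\pi)=\Pr[g_{II'}(U)=g'_{II'}(U)]$.*

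*(b) Under $\beta$, the two free labels of a query and the actions are independent and uniform.*

*(c) Given the free labels and the actions, the law under $\beta$ of the other labels in the queried states is determined by one lookup at the free labels.*

*Proof.* Each state is generated from the previous state, the action and fresh randomness, so the process is Markov. Assumption 3.1 holds because $\beta$ is uniform.

Under $\beta$, the variables $I,I',U,a_0,\dots,a_n,e_0,\dots,e_n$ are independent and uniform. The bit $c\oplus g_{II'}(U)$ depends only on $e_0$ and fresh randomness. It vanishes with probability

$$\frac1\kappa+\frac{\kappa-1}{\kappa}\cdot\frac{\kappa-2}{2(\kappa-1)}=\frac12 .$$

Hence $c$ is a fair bit, jointly independent of the actions and of all other labels except $K_0$. In particular $J(\beta)=1/2$.

Under either policy, the names, digits and pad in any one state are independent and uniform, and they determine its key and $c'$. Only the conditional law of $c$ depends on the policy, and under $\beta$ it is uniform on two values. This gives $C=2$. Under $\pi$ every $e_j$ vanishes, which gives the formula for $J(\pi)$.

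For (b), the tuple $(I,U,I',V)$ is uniform and independent of the actions. The maps $(I,U,I',V)\mapsto(Z,Z')$, $(I,U,I')\mapsto(Z,I')$ and $(I,I',V)\mapsto(I,Z')$ are bijections.

For (c), the lookup determines both names, and there are four cases.

- With both keys, it gives $U$, $V$, $g_{II'}(U)$ and $c'$. Then $K_j=a_j-V_j+U_j$ for $j\ge1$, the pad $K_0$ is uniform, and $c$ follows its rule.
- With only $Z$, it gives $U$ and $g_{II'}(U)$. The pads are uniform, and $c'$ is not queried.
- With only $Z'$, it gives $V$ and $c'$. The pads $K_1,\dots,K_n$ are uniform and determine $U$. Since $K_0$ is not queried, $c$ is an independent fair bit.
- With no key, $U$, $K_1,\dots,K_n$ and $c$ are independent and uniform, and $K_0$ and $c'$ are not queried. ∎

### A.2 Analysis of a Register

For $z\in\mathbb Z_\kappa^q$, $\mu\in\mathbb R^q$ and $\rho>0$, define

$$F(v)=\tfrac12\|G(v-\mu)\|^2,\qquad \Theta_z(\mu,\rho)=\sum_{v\in z+\kappa\mathbb Z^q}e^{-\rho F(v)} .$$

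Let $\mathbb E_z$ denote expectation under the normalized terms of this sum. The eigenvalues of $G$ lie in $[3/4,1]$, and $G^2=\mathrm{Id}-\gamma\mathbf 1\mathbf 1^\top$ with $\gamma=7/(16q)$.

Parts (a) and (b) below are standard lattice estimates [1, 16]. Part (c) uses an exchange argument from discrete convex analysis [18]. All three hold for every $\mu$.

**Lemma A.3 (Three Regimes).** *Write $\Theta_z=\Theta_z(\mu,\rho)$.*

*(a) For all $z,z'$,*
$$\Theta_z/\Theta_{z'}\le e^{\rho\kappa^2q/8},\qquad \mathbb E_z\|G(v-\mu)\|^2\le 2q/\rho+\kappa^2q/2 .$$

*(b) If $t:=1/(\rho\kappa^2)\ge q$, then for all $z,z'$,*
$$\Theta_z/\Theta_{z'}\le1+e^{-t},\qquad \|\mathbb E_zG(v-\mu)\|\le\kappa e^{-t}.$$

*(c) There is a list $\mathcal L$ of at most $q+1$ labels and a label $z^*\in\mathcal L$, both depending only on $\mu$, such that for $\rho\ge2$ and $z\notin\mathcal L$,*
$$\Theta_z/\Theta_{z^*}\le6^qe^{-\rho/(16q)} .$$

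*Proof.* In this proof only, $\pi$ denotes the circle constant. Poisson summation gives

$$\Theta_z(\mu,\rho)=A\rho^{-q/2}\sum_{u\in\mathbb Z^q}\exp\Big(-\frac{2\pi^2\|G^{-1}u\|^2}{\rho\kappa^2}\Big)\cos\frac{2\pi\langle u,z-\mu\rangle}{\kappa}, \tag{2}$$

where $A>0$ depends only on $q$ and $\kappa$.

(a) By (2), $\Theta_z(\mu,\rho)\le\Theta_0(0,\rho)$ and $\Theta_0(0,\rho/2)\le2^{q/2}\Theta_0(0,\rho)$. Choose $v_0\in z+\kappa\mathbb Z^q$ with $\|v_0-\mu\|_\infty\le\kappa/2$. Pairing the terms $v_0\pm\kappa u$ and using $\cosh\ge1$ gives

$$\Theta_z(\mu,\rho)\ge e^{-\rho\kappa^2q/8}\,\Theta_0(0,\rho).$$

This proves the ratio bound. It also gives

$$\mathbb E_z\exp\big(\tfrac\rho4\|G(v-\mu)\|^2\big)=\frac{\Theta_z(\mu,\rho/2)}{\Theta_z(\mu,\rho)}\le2^{q/2}e^{\rho\kappa^2q/8}, \tag{3}$$

and Jensen's inequality gives the moment bound.

(b) Since $\|G^{-1}u\|\ge\|u\|$ and $t\ge q\ge1$,

$$\sum_{u\ne0}\|u\|e^{-2\pi^2t\|G^{-1}u\|^2}\le\sum_{u\ne0}e^{-18t\|u\|^2}\le e^{-8t}(1+3e^{-10t})^q\le2e^{-8t}.$$

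The series in (2) therefore lies within $2e^{-8t}$ of $1$, which gives the ratio bound. Differentiating (2) gives $\|\nabla_\mu\ln\Theta_z\|\le8\pi e^{-8t}/\kappa$. The vector $\mathbb E_zG(v-\mu)=\rho^{-1}G^{-1}\nabla_\mu\ln\Theta_z$ thus has norm at most $34\kappa te^{-8t}\le\kappa e^{-t}$.

(c) Let $v^*$ minimize $F$ on $\mathbb Z^q$, and let

$$E=\{v\in\mathbb Z^q:F(v)<F(v^*)+1/(8q)\}.$$

Take $v,v'\in E$ and put $u=v'-v$. For every $p\in\mathbb Z^q$, expanding the squares gives

$$p^\top G^2(u-p)=F(v)+F(v')-F(v+p)-F(v'-p)<\frac1{4q}<\gamma. \tag{4}$$

Suppose $u$ has entries of both signs, and let $p=u_+$ be its positive part. The left side of (4) is then $\gamma\|u_+\|_1\|u_-\|_1\ge\gamma$, a contradiction. So after possibly swapping $v$ and $v'$, we have $u\ge0$.

Suppose its largest entry $u_j$ is at least $2$, and let $p$ be the $j$-th unit vector. Since $\gamma q\le1/2$, the left side of (4) is

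$$u_j-1-\gamma(\|u\|_1-1)\ge u_j/2-1+\gamma\ge\gamma,$$

again a contradiction. Hence $u\in\{0,1\}^q$. The elements of $E$ therefore have distinct coordinate sums that differ by at most $q$, and $|E|\le q+1$.

Let $\mathcal L$ and $z^*$ be the residues of $E$ and $v^*$ modulo $\kappa$. For $v\notin E$ and $\rho\ge2$,

$$\rho\,(F(v)-F(v^*))\ge\frac{\rho}{16q}+F(v)-F(v^*).$$

Also $F(v^*)\le q/8$ and $F(v)\ge\|v-\mu\|^2/4$. So for $z\notin\mathcal L$,

$$\frac{\Theta_z}{\Theta_{z^*}}\le e^{-\rho/(16q)}e^{q/8}\sum_{v\in\mathbb Z^q}e^{-\|v-\mu\|^2/4}\le e^{-\rho/(16q)}\big(e^{1/8}(1+2\sqrt\pi)\big)^q\le6^qe^{-\rho/(16q)}. \qquad∎$$

Taking $\mu=0$ and $\rho=h^2$ in (a) shows that a register has second moment at most $3q$. Distinct states are at least $\frac34M^{-3}$ apart. Hence Assumption 3.3 holds with $L=\mathrm{poly}(T,M)$.

### A.3 Analysis of the Denoiser

**Theorem A.4 (Simulation by Lookups).** *There is a deterministic procedure, independent of the hidden parameters, that answers every denoising query $b$-accurately using at most $(k+1)^2$ lookups. A behavior trajectory can be sampled with one lookup.*

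*Proof.* To sample a trajectory, draw both keys and the actions uniformly and apply Lemma A.2(c).

Now fix a denoising query. The zero states and the actions other than $a_0,\dots,a_n$ are independent of everything else and have known laws, so their denoisers are known exactly. The same is true of the whole query if it contains no $x_j$. We assume it contains at least one.

**Step 1: the posterior over labels.** Let $\lambda$ be the smallest inverse noise variance in the query, and put $\Lambda=1+\lambda$. A queried register $r$ appears in at most $n+2$ states. Its noisy copies combine into one Gaussian observation $y_r$ with inverse variance $\lambda_r\in[\lambda,(n+2)\Gamma\lambda]$. Let $h_r$ and $q_r$ be its scale and dimension, and define $\rho_r$ and $\mu_r$ by

$$\rho_r=h_r^2(1+\lambda_r),\qquad h_rG\mu_r=\frac{\lambda_r}{1+\lambda_r}\,y_r .$$

Completing the square shows that the likelihood of the label $z$ is proportional to

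$$W_r(z)=\Theta_z(\mu_r,\rho_r)/\Theta_z(0,h_r^2).$$

Given that label, the posterior mean of the register is $h_rG\mu_r+\Delta_r(z)$, where $\Delta_r(z)=h_r\mathbb E_zG(v-\mu_r)$. Lemma A.3(a) gives $\|\Delta_r(z)\|\le\sqrt{3k}$.

The posterior over the actions $a$ and the queried labels $(z_r)$ is

$$\nu(a,(z_r))\ \propto\ p_\beta(a,(z_r))\,W(a)\prod_rW_r(z_r),$$

where the known factor $W(a)$ accounts for noisy observations of actions and for conditions on them.

A register of level $j$ has $\rho_r\ge\Lambda M^{-2j}$. By (1),

$$\sum_{r\text{ of level}>j}\rho_r\kappa^2q_r\le H\Lambda M^{-2j-2}. \tag{5}$$

Set $S=\max(M,\Lambda^{1/5})$, and define the *active level*

$$\ell=\begin{cases}1&\text{if }\Lambda<M^3,\\ 2&\text{if }M^3\le\Lambda<M^5,\\ 3&\text{if }\Lambda\ge M^5.\end{cases}$$

**Step 2: coarser free labels lie in short lists.** Let $r$ hold a free label of level $j<\ell$, and let $\mathcal L_r$ be its list from Lemma A.3(c). Since $\Lambda\ge M^{2j+1}$, we have $\Lambda M^{-2j}\ge S$.

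Condition on the actions and on the other free label. This fixes every queried label of level at most $j$ except $z_r$. By Lemma A.2(b), $z_r$ is still uniform under the prior. Its conditional posterior is therefore proportional to $W_r(z_r)$ times a prior conditional expectation of $\prod_{r'\text{ of level}>j}W_{r'}$.

Apply Lemma A.3(a) to the numerator and denominator of each $W_{r'}$, using $h_{r'}^2\le\rho_{r'}$. By (5), this product varies by a factor of at most $\exp(H\Lambda M^{-2j-2})$. The denominator of $W_r$ varies by a factor of at most $2$. Lemma A.3(c) and $M^2\ge32kH$ now give

$$\nu(z_r\notin\mathcal L_r)\le2(6\kappa)^k\exp\Big(-\Lambda M^{-2j}\Big(\frac1{16k}-\frac H{M^2}\Big)\Big)\le2(6\kappa)^ke^{-S/(32k)} .$$

**Step 3: finer labels are invisible.** Suppose $r$ has level greater than $\ell$. Then $\ell<3$, so $S=M$ and $\Lambda<M^{2\ell+1}$. By (5), $\rho_r\kappa^2q_r\le H/M\le1$. Lemma A.3(b) shows that $W_r$ varies by a factor of at most $(1+e^{-S/H})^2$, and that $\|\Delta_r(z)\|\le e^{-S/H}$ for every $z$.

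**Step 4: the simulated answer.** Obtain $\hat\nu$ from $\nu$ by restricting the free labels of level less than $\ell$ to their lists, deleting the factors $W_r$ of level greater than $\ell$, and normalizing. There are two free labels and at most $3n+7\le H$ registers. Steps 2 and 3 therefore give

$$\mathrm{TV}(\nu,\hat\nu)\le e^{O(H)}e^{-S/(32H)} .$$

The procedure returns:

- the $\hat\nu$-mean of each action;
- $h_rG\mu_r+\mathbb E_{\hat\nu}\Delta_r(z_r)$ for each register of level at most $\ell$;
- $h_rG\mu_r$ for each finer register.

The actions and the $\Delta_r$ are bounded, so the total error is also at most $e^{O(H)}e^{-S/(32H)}$. On the other hand, $\min(1,\sigma^2)\ge1/(\Gamma\Lambda)\ge1/(HS^5)$. Since $S\ge c_0H(H+b)$, the error is at most $2^{-b}\min(1,\sigma^2)$ when $c_0$ is large enough.

**Step 5: the number of lookups.** The answer uses only the prior law of the actions and the labels of level at most $\ell$, on the restricted set.

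- If $\ell=1$, this law is uniform and no lookup is needed.
- If $\ell=2$, it suffices to decode the listed keys. They give the names that are not free, and a free name is uniform.
- If $\ell=3$, there are at most $(k+1)^2$ listed pairs of free labels. One lookup for each suffices, by Lemma A.2(c). ∎

### A.4 Analysis of the Lookups

Let $m=2n+\lceil4\log_\kappa(1/\delta)\rceil$. We define two priors $\mathbb P_+$ and $\mathbb P_-$ on the hidden parameters. Under both, $f$, $f'$, the shifts $\phi_{ii'}$ and the bits $g_{ii'}(u)$ are independent and uniform. We set $g'_{ii'}=g_{ii'}\oplus\theta_{ii'}$, where the bits $\theta_{ii'}$ are independent and

$$\mathbb P_\pm(\theta_{ii'}=0)=\tfrac12\pm2\delta .$$

**Lemma A.5 (Indistinguishability).** *If an algorithm makes at most $P\le\kappa^n/(2048\delta^2)$ lookups, its output laws under $\mathbb P_+$ and $\mathbb P_-$ are within total variation $0.13$.*

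*Proof.* Consider an ideal experiment. Draw independent uniform $u_i,\tilde v_{i'}\in\mathbb Z_\kappa^n$ for all names. Assign to each left key an independent uniform name $i$, and decode it as $(i,u_i)$. Decode right keys as $(i',\tilde v_{i'})$ in the same way.

No answer depends on $u_i$ until some key has been decoded to the name $i$, and likewise for $\tilde v_{i'}$. So in the ideal experiment, a new key is decoded to any particular pair with a previously undecoded name with probability $\kappa^{-k}$. Under a random bijection this probability is at least $\kappa^{-k}$.

Every transcript in which no two keys on the same side share a name is therefore at least as likely in the real experiment as in the ideal one. The total variation distance between the two is at most the ideal probability of a shared name, which is at most $P^2\kappa^{-m}\le2048^{-2}$.

In the ideal experiment, reveal all decodings in advance. Their law is the same under both priors. Each lookup then reads part of a single record

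$$\big(\phi_{ii'},\ g_{ii'}(u_i),\ g'_{ii'}(\tilde v_{i'}-\phi_{ii'})\big),$$

and the records are conditionally independent. If $\phi_{ii'}\ne\tilde v_{i'}-u_i$, the two bits are independent and fair under both priors. Otherwise, which happens with probability $\kappa^{-n}$, the first bit is fair and the exclusive-or of the two is $\theta_{ii'}$. For $\delta\le1/8$, the KL divergence between the two laws of a record is thus

$$\kappa^{-n}\cdot4\delta\ln\frac{1+4\delta}{1-4\delta}\le64\delta^2\kappa^{-n}.$$

By the chain rule and Pinsker's inequality, the two ideal output laws are within $\sqrt{32P\delta^2\kappa^{-n}}\le1/8$. Adding $2\cdot2048^{-2}$ proves the claim. ∎

### A.5 Analysis of Stitching

**Lemma A.6 (Stitching with Approximate Windows).** *Let Assumptions 3.1 and 3.2 hold. Suppose that at each stitch time $t$, the window sampler has total variation error $\varepsilon_t(s)$ at state $s$, where*

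$$\mathbb E_{s\sim d_t^\beta}\,\varepsilon_t(s)\le\delta_\beta:=\frac{\delta}{4TCN}.$$

*Then the algorithm of Section 3.1 evaluates $\pi$ to error $\delta$ with at most $TN\lceil3/\delta^2\rceil$ window samples.*

*Proof.* Under the true behavior law, the product of policy ratios has mean one from every starting state. An exact proposal is therefore accepted with probability $\kappa^{-w}$, and an accepted window has the target law. All $N$ trials fail with probability at most $\delta/(4T)$.

Couple each approximate proposal with an exact one. The window generated from $s$ is then within $\delta/(4T)+N\varepsilon_t(s)$ of its target law. Next, couple the generated rollout with a true target rollout, window by window, until they first differ. They differ with probability at most

$$\sum_{t\in\mathcal B}\mathbb E_{s\sim d_t^\pi}\Big[\frac\delta{4T}+N\varepsilon_t(s)\Big]\le\frac\delta4+TCN\delta_\beta=\frac\delta2 .$$

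The estimate has bias at most $\delta/2$ and variance at most $\delta^2/12$. Chebyshev's inequality finishes the proof. ∎

### A.6 Proof of Theorem 3.4 and Corollary 3.5

**Upper bound.** We use the high-accuracy sampler of Chen et al. [4] in the following form. Let a law on $\mathbb R^D$ have second moment at most $M_2^2$, and let $0<\eta<1$. Then $O(D\log^3((D+M_2^2)/\eta))$ score evaluations produce a sample within $\eta$ of this law in bounded-Lipschitz distance, provided the $L^2$ score errors are at most a sufficiently small inverse polynomial in $(D+M_2^2)/\eta$.

Round this sample to the nearest sequence of valid states and actions. For a set $E$ of such sequences, the test function $(1/(2L)-\mathrm{dist}(\cdot,E))_+$ is bounded by $1$ and $1$-Lipschitz. It equals $1/(2L)$ on $E$, and it is positive only at points that round into $E$. The rounded sample therefore has total variation error at most $2L\eta$.

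By Markov's inequality, the conditional second moment of a window is at most $2L^2/\delta_\beta$, except on starting states of $d_t^\beta$-probability at most $\delta_\beta/2$. Taking $\eta=\delta_\beta/(4L)$ meets the hypothesis of Lemma A.6. Since $D=O(Td)$ and $\log(1/\delta_\beta)=O(w\log\kappa+\log(TC/\delta))$, part (i) follows.

**Lower bound.** Let $t_0$ and $t_0+w$ be consecutive elements of $\mathcal B\cup\{T\}$. Set $n=w-3$, choose $m$ as in Section A.4, and place $x_0,\dots,x_{n+1}$ at the times $t_0+1,\dots,t_0+w-1$. All states at stitch times are zero, so conditioning on them has no effect. Give each instance the model of Theorem A.4. The claimed values of $C$, $d$ and $L$ follow from Lemma A.2 and the remark after Lemma A.3.

By Lemma A.2(a), $J(\pi)$ is the fraction of the $\kappa^{2m}$ bits $\theta_{ii'}$ that vanish. Chebyshev's inequality gives

$$\mathbb P_\pm\big(|J(\pi)-(\tfrac12\pm2\delta)|\ge\delta\big)\le\frac{\kappa^{-2m}}{4\delta^2}<0.01 .$$

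An algorithm that evaluates $\pi$ to error $\delta$ therefore outputs a value above $1/2$ with probability at least $0.65$ under $\mathbb P_+$, and at most $0.35$ under $\mathbb P_-$. If it makes $Q$ queries, Theorem A.4 simulates it with $Q(k+1)^2\le Qd^2$ lookups. Lemma A.5 forces $Qd^2>\kappa^n/(2048\delta^2)$. This proves part (ii).

For Corollary 3.5, apply part (ii) with $w=T$, $\kappa=2$ and $\delta=1/8$. Then apply Lemma A.6 to the same MDPs with stride $1$, for which $N=O(\log T)$. ∎

### A.7 Proof of Theorem 3.6

**The instance.** We use squaring permutations of the kind introduced in [6]. Let $\mathsf N$ be a Blum integer, and let $\alpha$ have Jacobi symbol $1$. The residues of Jacobi symbol $1$ split into the squares and their negatives, and squaring permutes the squares.

Let $D$ be the set of integers in $(0,\mathsf N/2)$ with Jacobi symbol $1$. Membership in $D$ can be tested in polynomial time. Write $|u|=\min(u,\mathsf N-u)$ for a residue $u$. Both $z\mapsto|z^2|$ and $z\mapsto|\alpha z^2|$ permute $D$.

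Choose $n$ with $\mathsf N/2<2^n<\mathsf N$, and identify $\mathbb Z_2^n$ with $\{0,\dots,2^n-1\}$. Take $\kappa=2$, $m=0$, $\phi=0$ and $T=n+3$, and place $x_0$ at time $1$. For $z\in D$, define

$$f^{-1}(z)=|z^2|,\qquad g(f^{-1}(z))=\mathbf 1\{z^2\bmod\mathsf N<\mathsf N/2\},$$

$$f'^{-1}(z)=|\alpha z^2|,\qquad g'(f'^{-1}(z))=\mathbf 1\{\alpha z^2\bmod\mathsf N<\mathsf N/2\}.$$

Outside $D$, let $f$ and $f'$ be the identity and let $g=g'=0$. A lookup takes polynomial time given only $\mathsf N$ and $\alpha$.

For $u\in D$, the bit $g(u)$ says whether $u$ is a square. If $\alpha$ is a square, then $g'=g$ and $J(\pi)=1$. Otherwise $g'=1-g$ on $D$, and

$$1-J(\pi)=\frac{|D|}{2^n}\ge\frac{\varphi(\mathsf N)}{4\mathsf N}\ge\frac14\cdot\frac23\cdot\frac67=\frac17 ,$$

where $\varphi$ is Euler's function. Evaluation to error $1/20$ therefore decides whether $\alpha$ is a square.

**The model is efficient.** It remains to run the procedure of Theorem A.4 in time polynomial in $n$, $b$ and the bit length of a rational query. Here $\Gamma$ is fixed. We apply the theorem with $b+1$ in place of $b$, to leave room for numerical error.

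First, consider the lattice sums. Every $\rho$ that occurs is at least $M^{-6}$. By (3), each sum can be truncated to a box of polynomial side length around $\mu$ with exponentially small relative error. Moreover,

$$F(v)=\tfrac12\sum_j(v_j-\mu_j)^2-\tfrac\gamma2\Big(\sum_j(v_j-\mu_j)\Big)^2$$

is separable once $\sum_jv_j$ is fixed. Dynamic programming over partial sums computes $\Theta_z$ and $\Delta_r(z)$, with positive quantities stored through their logarithms.

The same dynamic program, with minimization in place of summation, finds the lists. Indeed, by the proof of Lemma A.3(c), each element of the set $E$ is the unique minimizer of $F$ among integer vectors with its coordinate sum.

When $\ell=1$, the keys are not restricted to lists. In that case we also drop the denominator of $W_r$. By Lemma A.3(b), this costs no more than the errors allowed in Step 4. What remains is one sum over $\mathbb Z^k$ for each key, which the dynamic program handles. When $\ell=2$, only the listed keys enter the computation.

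When $\ell=3$, fix a listed pair of free labels. The remaining variables split into independent groups of constant size: $(U_j,V_j,K_j,a_j)$ for $1\le j\le n$, the triple $(K_0,a_0,c)$, and $c'$. Their posterior weights and means are computed group by group.

The source code of a $b$-accurate model can thus be written in polynomial time from $\mathsf N$ and $\alpha$. Running the assumed algorithm on it decides quadratic residuosity. ∎

The factors of $\mathsf N$ make $f$ and $f'$ easy to compute. So this MDP does have a polynomial-size one-step simulator, and stitching with that simulator evaluates $\pi$ efficiently.

## B Related Work

**Statistical Lower Bounds.** The exponential cost of importance sampling is well known [13, 14]. Foster et al. [5] and Jia et al. [11] show that hidden labelings of a large state space make offline reinforcement learning hard despite coverage. Lemma A.5 follows that line of argument. Those results limit what can be learned from samples. A diffusion model provides more: population-level answers to adaptively chosen queries. Theorem A.4 is what transfers the hardness to this setting.

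**Offline Diffusion.** Diffuser [10], policy-guided diffusion [9] and PolyGRAD [20] steer multi-step models at inference time. DiffCollage [22] composes the scores of overlapping pieces. STITCH-OPE [7] and the autoregressive world model of Liu et al. [15] condition each generated piece on what came before, and apply this to OPE. We know of no earlier lower bound that separates these kinds of access for policy evaluation.

**Complexity of Steering.** The closest work is that of Gupta et al. [8], who prove that posterior sampling from $L^2$-accurate scores is cryptographically hard. Their two-scale encoding is the starting point for our registers. Their accuracy guarantee concerns typical inputs, whereas ours must hold on all inputs and for all sub-trajectories at once. Bruna and Han [2] and Moitra et al. [17] prove conditional hardness for quadratic tilts with exact scores, and [17] shows that linear tilts are easy. In their reductions the difficulty is encoded in the tilt. Here the tilt is fixed, and it becomes easy as soon as states can be conditioned on. Xun and Price [21] and Kou and Wang [12] study query and round lower bounds for unconditional sampling, a task that has polynomial complexity. Theorem 3.4 is unconditional and exponential, and it matches the cost of stitching at every stride.
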